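# Duality for Rearrangements with Several Marginals and Borel Costs

Claude

*Autonomous unpublished manuscript*

**Summary:** Let $n$ atomless distributions and a bounded Borel function $\varphi$ with supremum $b$ be given. Let $r$ be the infimum of $\int\varphi\,dP$ over those couplings in which each coordinate determines all others. We give an attained dual problem whose value $d$ satisfies $b-r\le b-d\le(n-1)(b-r)$. The factor is best possible if $n-1$ is a prime power. More generally, we allow countably many functional relations to be forbidden within all groups of coordinates outside a given hereditary family. Duality is then exact for all such $\varphi$ if and only if the family is a bipartite graph. If its groups have at most $k$ elements, the factor is at most $k-1+1/k$ for every $n$.

## 1. Introduction

The extreme values of $E\varphi(X_1,\dots,X_n)$ under given marginal distributions measure how much an expectation can be changed by dependence. Gaffke and Rüschendorf [10] showed, for continuous $\varphi$ on $[0,1]^n$, that the minimum $m$ is the supremum of $\sum Ef_i(X_i)$ subject to $\sum f_i(x_i)\le\varphi(x)$.

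This theorem has been strengthened in two ways. Kellerer [15] admitted Borel functions $\varphi$; see [2], [19] for further extensions. For continuous $\varphi$ and atomless marginals, on the other hand, deterministic couplings suffice [4], [18], and even *rearrangements*, in which each $X_i$ determines all the others [6]. The two statements cannot simply be combined. For uniform marginals and the indicator of $\{x_2\ne2x_1 \bmod 1\}$ one has $m=0$, while every rearrangement gives $1$.

The closest results on discontinuous $\varphi$ concern two marginals. Sudakov [21] represented absolutely continuous couplings as mixtures of rearrangements. Păunescu and Rădulescu [17] obtained approximate decompositions inside a countable measure preserving equivalence relation; see also the measurable matching theorems in [3]. Our concern is the case $n\ge3$, where the obstructions known from finite hypergraphs enter. For these, fractional and integral matchings were compared by Füredi [8], Füredi, Kahn and Seymour [9], and Chan and Lau [5], and under small codegree conditions by Kahn [11] and Kahn and Kayll [12].

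In section two we prove a duality theorem for rearrangements, for any $n$, atomless marginals and bounded Borel $\varphi$. It shows that the duality gap is governed by the groups of coordinates which may be tied together by fixed functions, and it determines when there is no gap. Section three contains the construction on which the proof rests. In section four we apply the theorem to random variables with constant sum.

## 2. A Duality Theorem for Rearrangements

Let $n\ge2$, and let $P_1,\dots,P_n$ be probability measures on standard Borel spaces. Denote by $\mathfrak H$ the set of probability measures on the product with these marginals, and by $\pi_i$ the projections. The functions $\varphi$ and $f_i$ are always bounded and Borel. Kellerer's theorem states that

$$m(\varphi):=\inf_{P\in\mathfrak H}\int\varphi\,dP=\max\Big\{\sum_i\int f_i\,dP_i\ \Big|\ \sum_if_i\circ\pi_i\le\varphi\Big\}\tag{1}$$

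([15], Theorems 2.14 and 2.21; the truncation in [10], Proposition 2, makes the $f_i$ bounded).

Except in Corollary 4, the $P_i$ are *atomless*. A *rearrangement* is a $P\in\mathfrak H$ carried by a Borel set on which every $\pi_i$ is injective. Let $\mathfrak R$ be the set of rearrangements and $r(\varphi):=\inf_{P\in\mathfrak R}\int\varphi\,dP$.

For $i\in J\subset\{1,\dots,n\}$ with $|J|\ge2$, a *$J$-curve* of *type* $(i,J)$ is a set

$$\{x\mid x_i\in A,\ x_{J\setminus\{i\}}=g(x_i)\}$$

with $A$ and $g$ Borel. The coordinates outside $J$ are free. If $J=\{i,j\}$, we say that $g$ *preserves measure* on $A'\subset A$ if it is injective there and $P_j(g(B))=P_i(B)$ for all Borel $B\subset A'$. An $\{i,j\}$-curve is *skew* if this happens on no Borel set of positive measure. If a rearrangement charges an $\{i,j\}$-curve, then $g$ preserves measure on the $i$-th projection of the intersection of curve and carrier. Hence rearrangements vanish on skew curves.

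Let $\mathfrak J$ be a family of subsets of $\{1,\dots,n\}$ which contains the singletons and is closed under taking subsets. Let $\mathfrak N$ consist of all countable unions of skew curves and of $J$-curves with $J\notin\mathfrak J$. Define

$$r_{\mathfrak J}(\varphi):=\sup_{N\in\mathfrak N}\ \inf\Big\{\int\varphi\,dP\ \Big|\ P\in\mathfrak R,\ P(N)=0\Big\},$$

$$d_{\mathfrak J}(\varphi):=\sup\Big\{\sum_i\int f_i\,dP_i\ \Big|\ \sum_if_i\circ\pi_i\le\varphi\text{ outside some }N\in\mathfrak N\Big\}.$$

Thus $r_{\mathfrak J}$ is what rearrangements can still achieve when countably many functional relations are forbidden in the groups outside $\mathfrak J$. We have $r\le r_{\mathfrak J}$, with equality if $\mathfrak J$ contains all subsets. Dual constraints with exceptional sets are familiar from martingale transport [1].

Put $k:=\max_{J\in\mathfrak J}|J|$. If $k\ge2$ and some set $I$ meets every $k$-element member of $\mathfrak J$ in exactly one point, put $\kappa:=k-1$. Otherwise put $\kappa:=k-1+1/k$. (For finite hypergraphs the condition on $I$ occurs in [16].)

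**Theorem 1:** *Let $P_1,\dots,P_n$ be atomless.*

a) *For every bounded Borel $\varphi$ the supremum $d_{\mathfrak J}(\varphi)$ is attained, and with $b:=\sup\varphi$,*

$$b-r_{\mathfrak J}(\varphi)\le b-d_{\mathfrak J}(\varphi)\le\kappa\,\big(b-r_{\mathfrak J}(\varphi)\big).\tag{2}$$

*In particular, for the family of all subsets, (2) holds with $r_{\mathfrak J}=r$ and $\kappa=n-1$.*

b) *The equality $r_{\mathfrak J}(\varphi)=d_{\mathfrak J}(\varphi)$ holds for all bounded Borel $\varphi$ if and only if the two-element members of $\mathfrak J$ form a bipartite graph (possibly without edges).*

c) *The constant $\kappa$ is best possible if $\kappa=k-1$ is a prime power. It is also best possible if $\mathfrak J$ consists of all sets with at most $k$ elements, $k-1$ is $1$ or a prime power, and $n\ge k^2-k+1$.*

For $n=3$ and the families of all sets with at most $1,2,3$ elements, the exact constants are therefore $1,\ 3/2,\ 2$.

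By the isomorphism theorem ([13], 17.41) we may assume that each $P_i$ is Lebesgue measure $\lambda$ on $[0,1]$. We use freely that injective Borel images of Borel sets are Borel, and that a Borel set with countable sections is a countable union of Borel graphs ([13], 15.1, 18.10). The proof rests on two propositions. The first identifies the dual value.

**Proposition 2:** *The supremum $d_{\mathfrak J}(\varphi)$ is attained, and*

$$d_{\mathfrak J}(\varphi)=\inf\Big\{\int\varphi\,dP\ \Big|\ P\in\mathfrak H,\ P(N)=0\text{ for all }N\in\mathfrak N\Big\}.$$

**Proof:** The inequality "$\le$" follows by integration. Let $\varphi_N$ equal $b$ on $N$ and $\varphi$ elsewhere. The number $d':=\sup_{N\in\mathfrak N}m(\varphi_N)$ is attained, since $m(\varphi_N)$ increases with $N$ and $\mathfrak N$ is closed under countable unions. By (1), $d'$ is the value of an admissible tuple $(f_i)$. It therefore suffices to find, for $\alpha>d'$, a measure vanishing on all of $\mathfrak N$ in

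$$Y_0:=\Big\{P\in\mathfrak H\ \Big|\ \int\varphi\,dP<\alpha\Big\}.$$

A single $N\in\mathfrak N$ can be avoided. Take $P\in\mathfrak H$ with $\int\varphi_N\,dP<\alpha$, and replace $P|_N$ by the multiple of a product measure which has the same marginals. Curves are Lebesgue null, so the result lies in $Y_0$ and vanishes on $N$.

The set $Y_0$ is Borel for the weak topology. Give it a finer Polish topology with the same Borel sets ([13], 13.1). Delete every open set $O$ for which some $N\in\mathfrak N$ satisfies $P(N)>0$ for all $P\in O$. By the Lindelöf property one $N$ serves for the union of these sets. The remainder $Y$ is thus nonempty and closed, and $\{P\in Y\mid P(N)=0\}$ is dense in $Y$ for every $N\in\mathfrak N$. An isolated point of $Y$ would finish the proof, so assume there is none.

Call a curve $G$ *rare* if $\{P\in Y\mid P(G)=0\}$ is dense. By Lusin's theorem, $P\mapsto P(G)$ is a uniform limit of functions $P\mapsto P(G')$ with $G'$ closed, and so is upper semicontinuous. Hence a rare curve is null for comeagre many $P$. If $G$ is not rare, Baire's theorem gives an integer $p$ and a nonempty basic open set on which $P(G)\ge1/p$. Disjoint families of non-rare curves are therefore countable.

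For each type $\theta=(i,J)$ take a maximal disjoint family of non-rare curves of that type. From each member remove a rare subcurve whose domain has maximal measure. Let $L_\theta$ be the union of what remains. By the two maximality properties, every curve $G$ of type $\theta$ satisfies:

(i) $G\setminus L_\theta$ is rare;

(ii) if $G$ is rare, then $\lambda(\pi_i(G\cap L_\theta))=0$.

With $D_l(s)$ the dyadic interval of order $l$ containing $s$, put

$$a_\theta(P,x):=\inf_p\limsup_{l}\,2^lP\{x'\mid x_i'\in D_l(x_i),\ x'_j\in D_p(x_j)\text{ for }j\in J\setminus\{i\}\}.$$

This function is jointly Borel. For almost all $x_i$ it is, by martingale convergence, the conditional $P$-probability of the point $x_{J\setminus\{i\}}$ given $x_i$. By (i), the set

$$N(P):=\bigcup_\theta\{x\notin L_\theta\mid a_\theta(P,x)>0\}$$

is a countable union of rare curves, apart from a set which is null for all of $\mathfrak H$. So the Borel relation $P'(N(P))=0$ holds, for each $P$, for comeagre many $P'$.

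By the theorems of Kuratowski–Ulam and Mycielski ([13], 8.41, 19.1), a Borel relation with comeagre sections on a nonempty perfect Polish space holds for all pairs of distinct points of some Cantor set. Let $Y_1\subset Y$ be such a set.

Let $G$ be one of the curves generating $\mathfrak N$, of type $\theta=(i,J)$. It is rare. Let $h_P$ be the density of the $i$-th marginal of $P|_G$. For $x\in G$ we have $h_P(x_i)=a_\theta(P,x)$, except for a null set of $x_i$. By (ii), $G\cap\{h_P(x_i)>0\}$ lies in $N(P)$, with an exception of the same kind. Thus $h_Ph_{P'}=0$ a.e. for distinct $P,P'\in Y_1$, and only countably many $P\in Y_1$ charge $G$. The barycentre of an atomless probability measure on $Y_1$ therefore lies in $Y_0$ and vanishes on every such $G$. ∎

A *$J$-strand* is a Borel set $R\subset[0,1]^J$ on which all $\pi_i$, $i\in J$, are injective, and for which the measure $\omega_R(B):=\lambda(\pi_iB)$, $B\subset R$ Borel, does not depend on $i\in J$. It is *full* if $J=\{1,\dots,n\}$. The rearrangements are exactly the measures of the full strands of mass one. The next proposition is proved in section three.

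**Proposition 3:** *Let $\mu$ be a measure on $[0,1]^n$ with marginals $\le\lambda$ which vanishes on $\mathfrak N$. Let $0\le\psi\le1$ be Borel and $\varepsilon>0$. Then some full strand $C$ satisfies*

$$\int\psi\,d\omega_C\ge\frac1\kappa\int\psi\,d\mu-\varepsilon .$$

**Proof of Theorem 1:** a) Integration gives $d_{\mathfrak J}\le r_{\mathfrak J}$. For the other inequality assume, by scaling, that $b-\varphi\le1$. Fix $N\in\mathfrak N$ and $\varepsilon>0$. Propositions 2 and 3, with $\psi=(b-\varphi)1_{N^c}$, give a full strand $C$ with

$$\int\psi\,d\omega_C\ge(b-d_{\mathfrak J}(\varphi))/\kappa-\varepsilon.$$

We may replace $C$ by $C\setminus N$.

The sets $B_i=[0,1]\setminus\pi_iC$ have a common measure $t$. If $t>0$, apply Proposition 3 to $t^{1-n}\lambda^n|_{\prod B_i}$ and the indicator of $(\prod B_i)\setminus N$. This gives a full strand of mass at least $t/(2\kappa)$ inside that set, which we add to $C$. Countably many repetitions produce a rearrangement $P\ge\omega_C$ with $P(N)=0$. Since $b-\varphi\ge0$, (2) follows.

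b), c) In the bipartite case $k\le2$ and $\kappa=1$, so a) gives equality. The remaining assertions come from one construction.

Let $H$ be a finite hypergraph whose largest matching has $\nu$ edges. Let $y_e\ge0$ be edge weights with sum at most $1$ at each vertex and with total $\nu^*$. Suppose that $c$ maps the vertices to $\{1,\dots,n\}$, is injective on each edge $e$, and satisfies $c(e)\in\mathfrak J$. For small $t>0$ choose disjoint intervals $[a_v,a_v+t)\subset[0,\frac12)$, one for each vertex. Let $B_e$ be the set of $x$ such that

$$x_{c(v)}=a_v+s\ \ (v\in e)\ \text{ for some }s\in[0,t),\qquad x_j\ge\tfrac12\ \ (j\notin c(e)).$$

These sets are disjoint. Let $\varphi$ be $0$ on their union and $1$ elsewhere.

On the carrier of a rearrangement, the edges which occur with a given $s$ form a matching. Hence $1-r_{\mathfrak J}(\varphi)\le t\nu$.

Let $\mu_e$ be the measure of mass $t$ on $B_e$ under which $s$ and the coordinates outside $c(e)$ are independent and uniform. It can charge a $J$-curve only if $J\subset c(e)$. It charges no skew curve, because translations preserve measure. For small $t$ the marginals of $\sum y_e\mu_e$ are at most $\lambda$, and adding a multiple of a product measure gives an element of $\mathfrak H$ which vanishes on $\mathfrak N$. Hence $1-d_{\mathfrak J}(\varphi)\ge t\nu^*$.

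So no constant below $\nu^*/\nu$ is possible in (2). We use three choices of $H$.

- An odd cycle of length $2p+1$ in $\mathfrak J$, with weights $\frac12$, gives $\nu^*/\nu=1+1/(2p)$. This completes b).
- Delete a point, and the lines through it, from a projective plane of order $k-1$. The result is $k$-partite and has $\nu=1$. The weights $1/(k-1)$ give $\nu^*=k-1$.
- The whole plane (a triangle if $k=2$) has $k^2-k+1$ points and $\nu=1$. With $c$ injective, the weights $1/k$ give $\nu^*=k-1+1/k$. ∎

On the quantile scale atoms cause no difficulty, and we recover the theorem of [10] in a stronger form.

**Corollary 4:** *Let $P_i$ be arbitrary probability measures on $[0,1]$ with distribution functions $F_i$. Let $\varphi$ be bounded, Borel, and upper semicontinuous in each variable separately. Then the maximum in (1) equals*

$$\inf\int_0^1\varphi\big(F_1^{-1}(T_1s),\dots,F_n^{-1}(T_ns)\big)\,ds,$$

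*taken over measure preserving, a.e. invertible maps $T_i$ of $[0,1]$.*

**Proof:** The infimum is at least $m(\varphi)$. Given $P\in\mathfrak H$, redraw $x_1$ from $P_1$ conditioned on $D_l(x_1)$. The marginals are unchanged, and by Fatou's lemma the integral of $\varphi$ grows by less than $\varepsilon$ for large $l$. Treating all coordinates in turn gives an element of $\mathfrak H$ with a density $h$ with respect to $\bigotimes P_i$.

Put $F^{-1}=(F_1^{-1},\dots,F_n^{-1})$. The measure $(h\circ F^{-1})\lambda^n$ has uniform marginals and vanishes on all curves. Theorem 1 b), for $k=1$, yields $r(\varphi\circ F^{-1})\le\int\varphi\,dP+n\varepsilon$. ∎

For continuous $\varphi$, replacing each $f_i$ in turn by the infimum of $\varphi-\sum_{j\ne i}f_j\circ\pi_j$ over the other variables makes the $f_i$ continuous, as in [10].

**Corollary 5:** *For atomless $P_i$, a Borel set $B$ is null for all rearrangements if and only if it is covered by countably many skew curves and sets $\pi_i^{-1}(Z_i)$ with $P_i(Z_i)=0$.*

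**Proof:** Sufficiency is clear. For necessity apply Theorem 1 a) to $\varphi=-1_B$ and the family of all subsets. Here $b=r=0$. So there are $f_i$ with $\sum\int f_i\,dP_i=0$ and $\sum f_i\circ\pi_i\le-1_B$ outside some $N\in\mathfrak N$. Integration with respect to $\bigotimes P_i$ shows that $f_i=c_i$ a.e., with constants $c_i$ of sum zero. Hence $B\subset N\cup\bigcup_i\pi_i^{-1}\{f_i\ne c_i\}$. ∎

**Remark 1:** By Corollary 5 and Proposition 2, the gap between $r$ and its dual for $n\ge3$ cannot be closed by admitting further exceptional Borel sets that are null for all rearrangements. We do not claim that the primal infima are attained, or that $\kappa$ is optimal for every $\mathfrak J$.

## 3. Construction of Rearrangements

Fix a Borel function $0\le\psi\le1$. We split $\mu$ into parts in which the coordinates form rigid blocks with no functional relations between them. The blocks are then treated as edges of a hypergraph.

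A *piece* is a finite measure $\sigma$ on $[0,1]^n$ with absolutely continuous marginals, together with a partition of $\{1,\dots,n\}$ into sets $J\in\mathfrak J$ and $J$-strands $R_J$, such that:

- $\sigma$ is carried by $\prod R_J$;
- $\sigma$ vanishes on all $\{i,j\}$-curves with $i,j$ in different sets of the partition.

**Lemma 6:** *The measure $\mu$ of Proposition 3 is a countable sum of pieces.*

**Proof:** By exhaustion it suffices to show that every nonzero restriction $\mu'$ of $\mu$ has a nonzero restriction which is a piece. Consider partitions with strands $R_J$ such that $\mu'(\prod R_J)>0$. The partition into singletons is one. Take one with the fewest sets, and let $\sigma=\mu'|_{\prod R_J}$. For $|J|\ge2$ the set $\{x_J\in R_J\}$ is a $J$-curve, so $J\in\mathfrak J$.

Suppose that $\sigma$ charges $\{x_i\in A,\ x_j=g(x_i)\}$, where $i\in J$ and $j\in J'\ne J$. This curve splits into a skew curve and countably many curves on whose domains $g$ preserves measure. So we may assume that $g$ preserves measure on $A$. Then

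$$\{(y,z)\in R_J\times R_{J'}\mid y_i\in A,\ z_j=g(y_i)\}$$

is a $(J\cup J')$-strand which contradicts minimality. ∎

A *system* is a finite family of pieces, regarded as one measure $\tau$ on a disjoint union of cubes. Let $(W,\omega)$ be the disjoint union of all their strands, with the strand measures. Its points are called *edges*. An edge $e$ in a $J$-strand has the *vertices* $(i,e_i)$, $i\in J$, in $V:=\{1,\dots,n\}\times[0,1]$. Lebesgue measure on $V$ is again written $\lambda$. A *matching* is a Borel set of edges no two of which meet.

Each strand is a matching, so degrees are bounded and connected components are countable. Incidence is a finite union of measure preserving partial injections. Hence the *mass transport principle* holds on $W\cup V$: for Borel $h\ge0$, the sums $\sum_{a'}h(a,a')$ and $\sum_{a'}h(a',a)$ over the component of $a$ have equal integrals. In particular, the components meeting a null set form a null set. Put

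$$(\Gamma u)(v):=\sum_{e\ni v}u(e).$$

A point $x$ of a piece determines the set $\beta(x)\subset W$ of its blocks $x_J$. For a finite measure $\sigma\ll\tau$, the *load* $u_\sigma\in L^1(\omega)$ is given on each strand by the density of the corresponding block marginal. Thus $\Gamma u_\sigma$ consists of the marginal densities of the image of $\sigma$ in $[0,1]^n$. For $0\le u\in L^1(\omega)$ define

$$\Phi(u):=\sup\Big\{\int\psi\,d\sigma\ \Big|\ \sigma\ll\tau,\ u_\sigma\le u\Big\}.$$

Multiplying $\sigma$ by $\min_{e\in\beta(x)}\min\{1,w(e)/u_\sigma(e)\}$ makes its load at most $w$ and removes mass at most $\|(u_\sigma-w)_+\|_1$. We call this *trimming*. It shows that the positively homogeneous functional $\Phi$ satisfies

$$\Phi(u)\le\Phi(w)+\|(u-w)_+\|_1.\tag{3}$$

A *local rule* is a bounded nonnegative function

$$Z(e)=h\big(e,\xi(\gamma_1e),\dots,\xi(\gamma_qe)\big)$$

of an edge and a labelling $\xi:W\to[0,1]$. Here $h$ and the $\gamma_t$ are Borel, and $\gamma_te$ is an edge in the component of $e$. The rule is *unbiased* if $EZ(e)=1$ for all $e$ when distinct edges carry independent uniform labels.

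Fix a refining sequence of finite Borel partitions of $W$ which separates points. Let $Z_l$ be the random function obtained by giving each cell of the $l$-th partition one independent uniform label. The next lemma shows that unbiased local changes of the load cost nothing in the limit.

**Lemma 7:** *Let $Z$ be unbiased, $\sigma\ll\tau$ finite, and $\sigma^{(l)}:=\big(\prod_{e\in\beta(x)}Z_l(e)\big)\sigma$. Then*

$$E\int\psi\,d\sigma^{(l)}\to\int\psi\,d\sigma,\qquad E\|u_{\sigma^{(l)}}-u_\sigma Z_l\|_1\to0.$$

*Consequently $\liminf_lE\Phi(uZ_l)\ge\Phi(u)$ for $0\le u\in L^1(\omega)$.*

**Proof:** At finitely many edges in distinct components, the values of $Z_l$ are independent with mean one for all large $l$. For $\sigma$-a.e. $x$ the blocks of $x$ lie in distinct components, since the exceptional $x$ lie on countably many curves joining different sets of the partition. Bounded convergence gives the first assertion.

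Let $K_e$ be the conditional distribution of $x$, within its piece, given the block $e$. Then $u_{\sigma^{(l)}}=u_\sigma Z_lX_l$, where

$$X_l(e):=\int\prod_{e'\in\beta(x)\setminus\{e\}}Z_l(e')\,K_e(dx).$$

For $u_\sigma\omega$-a.e. $e$, each other block has an atomless law under $K_e$, because atoms would again lie on countably many such curves. Components are countable. So for $K_e\otimes K_e$-a.e. $(x,x')$, the blocks of $x$ and $x'$ other than $e$ all lie in distinct components. Therefore $EX_l(e)\to1$ and $EX_l(e)^2\to1$, and the second assertion follows by dominated convergence.

If $u_\sigma\le u$, then (3) gives $\Phi(uZ_l)\ge\int\psi\,d\sigma^{(l)}-\|u_{\sigma^{(l)}}-u_\sigma Z_l\|_1$. This proves the last assertion. ∎

Call $u\ge0$ *orderable* if some version of it vanishes outside disjoint matchings $M_1,\dots,M_q$ and satisfies

$$\sum\{u(e')\mid e'\in M_1\cup\dots\cup M_t,\ e'\text{ meets }e\}\le1\qquad(e\in M_t).\tag{4}$$

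The sum includes $e'=e$. Nonnegative functions below an orderable function are orderable.

**Lemma 8:** *If $u_\sigma$ is orderable and $\varepsilon>0$, there are a matching $M$ and $\sigma'\ll\sigma$ with*

$$u_{\sigma'}\le1_M,\qquad\|1_M-u_{\sigma'}\|_1<\varepsilon,\qquad\int\psi\,d\sigma'>\int\psi\,d\sigma-\varepsilon.$$

**Proof:** We use the sequential acceptance rule known from contention resolution (cf. [7]). Put $u=u_\sigma$, fix $0<\eta<1$, and treat the edges with $u(e)\ge\eta$ in the order $M_1,\dots,M_q$. An edge is *free* if it meets no edge accepted earlier. Let $a(e)$ be the probability of this under independent labels. Accept $e$ if it is free and $\xi(e)\le u(e)/a(e)$. By induction and (4), $a(e)\ge u(e)$ and $e$ is accepted with probability $u(e)$.

For every Borel labelling the accepted edges form a matching $M$. Acceptance depends only on the labels within distance $q$. So $Z:=1_M/u$ on $\{u\ge\eta\}$, $Z:=1$ elsewhere, is an unbiased local rule, and $\|uZ-1_M\|_1\le\eta\,\omega(W)$.

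The variables $\int\psi\,d\sigma^{(l)}$ are uniformly bounded. By Lemma 7, for large $l$ some outcome therefore satisfies both

$$\int\psi\,d\sigma^{(l)}>\int\psi\,d\sigma-\eta\quad\text{and}\quad\Delta:=\|u_{\sigma^{(l)}}-1_M\|_1\le\eta(1+\omega(W)).$$

Trim $\sigma^{(l)}$ to load at most $1_M$. This removes mass at most $\Delta$ and changes the load by at most $n\Delta$ in $L^1$. Take $\eta$ small. ∎

**Lemma 9:** *If $u_\sigma$ is orderable and $\varepsilon>0$, some full strand $C$ satisfies $\int\psi\,d\omega_C\ge\int\psi\,d\sigma-3\varepsilon$.*

**Proof:** By Lusin's theorem we may, at a loss of $\varepsilon$, restrict $\sigma$ to a compact set $K\subset[0,1]^n$ on which $\psi$ is continuous. Lemma 8 gives $\sigma_0$ and a matching $M^0$, at a further loss of $\varepsilon$.

Given $\sigma_{p-1}$ and $M^{p-1}$, form a new system by restricting each piece of $\sigma_{p-1}$ to each dyadic cube $Q$ of order $p$. Each restriction receives its own copies of the strands, cut down to $M^{p-1}$ and to the projections of $Q$. Two new edges meet only if they are copies of the same old edge, and the loads of these copies sum to at most one. So the new load is orderable, with the strands as matchings. Lemma 8 with $\varepsilon2^{-p}$ gives $\sigma_p$ and $M^p$.

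Let $A^Q_{i,p}$ be the set of $s$ such that $(i,s)$ is covered by an edge of $M^p$ belonging to the cube $Q$. For fixed $i,p$ these sets are disjoint, and $\prod_iA^Q_{i,p}\subset Q$. Now regard $\sigma_p$ as a measure on $[0,1]^n$. Its marginals are at most $\lambda$, it is carried by $C_p:=\bigcup_Q\prod_iA^Q_{i,p}$, and

$$\lambda\Big(\bigcup_QA^Q_{i,p}\Big)\le\sigma_p(K)+\varepsilon2^{-p}.\tag{5}$$

By absolute continuity, $C_p$ also carries all later measures.

Let $\rho$ be a weak limit of a subsequence. Then $\int\psi\,d\rho\ge\int\psi\,d\sigma-3\varepsilon$. Since all marginals are at most $\lambda$, approximation of indicators in $L^1(\lambda)$ by continuous functions gives convergence on every Borel rectangle. Hence $\rho$ is carried by $C:=K\cap\bigcap_pC_p$.

Two points of $C$ with a common coordinate lie in the same dyadic cube of every order. So each $\pi_i$ is injective on $C$. The $i$-th marginal of $\rho$ is at most $\lambda|_{\pi_iC}$, while $\lambda(\pi_iC)\le\rho(C)$ by (5). The two measures are thus equal, and $C$ is a strand with $\omega_C=\rho$. ∎

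It remains to produce an orderable load. In the finite case, Füredi [8] and Chan and Lau [5] pass to an extreme point, count dimensions, and remove edges at vertices of small degree. We follow this plan, but replace the extreme point by the maximizer of a penalized functional. This supplies the uniform estimate needed to count dimensions on infinite components.

**Lemma 10:** *Let $u_0\ge0$, $\Gamma u_0\le1$ a.e., and $\varepsilon>0$. Then some orderable $u^*$ satisfies $\Phi(u^*)\ge\Phi(u_0)/\kappa-\varepsilon$.*

**Proof:** *Step 1.* Stegall's principle [20] states that a bounded norm continuous function on a nonempty closed bounded convex subset of a Hilbert space attains its maximum after the addition of a suitable linear functional of arbitrarily small norm. So for $0<\delta<1$ there is $z\in L^2(\omega)$ with $\|z\|_2\le\delta$ such that

$$F(u):=\Phi(u)+\delta\|u\|_2^2-\delta^{-1}\|\Gamma(u-u_0)\|_2^2+\langle z,u\rangle$$

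has a maximizer $u$ on $\{0\le u\le2\}$. Fix a Borel version of it. Comparison with $u_0$ gives

$$\Phi(u)\ge\Phi(u_0)-O(\delta),\qquad\|\Gamma(u-u_0)\|_2^2=O(\delta).$$

Put $\chi(t):=\min\{1,(2-t)_+\}$ and $w(e):=u(e)\min_{v\in e}\chi(\Gamma u(v))$. Then $\Gamma w\le1$, and $w=0$ outside $S:=\{0<u<2\}$. Moreover,

$$\|u-w\|_1\le\int\Gamma u\,\big(1-\chi(\Gamma u)\big)\,d\lambda\le2\int(\Gamma u-1)_+\,d\lambda=O(\sqrt\delta).$$

Fix $\delta$ so small that $\Phi(w)\ge\Phi(u_0)-\varepsilon/2$.

*Step 2.* After deleting a null set from $S$, every finitely supported real function $y$ on $S$ satisfies

$$\sum_v(\Gamma y)(v)^2\ge\delta^2\sum_ey(e)^2.\tag{6}$$

Otherwise the components carrying a rational valued counterexample form a Borel set of positive measure. For each edge $e$ in this set choose, in a Borel way, a counterexample $y_e$ in its component. There are $q$, $\eta>0$ and a set $B$ of positive measure such that, for $e\in B$, the support of $y_e$ lies in $\{\eta\le u\le2-\eta\}$ and within distance $q$ of $e$. Scale so that $|y_e|\le\eta$.

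Each edge is eventually separated by our partitions from the other edges within distance $2q+1$. By shrinking $B$ we may thus assume that the supports of different $y_e$ share no vertex.

Let $y:=\sum_{e\in B}\pm y_e$, with the sign $+$ exactly when $\xi(e)\le\frac12$. Then $0\le u+y\le2$, and $u+y=uZ$ for an unbiased local rule $Z$. In the expansion of $F(uZ_l)$ the terms linear in $y$ have mean zero, and the quadratic terms do not depend on the signs. Lemma 7 and mass transport give

$$\liminf_lEF(uZ_l)\ge F(u)+\int_B\Big(\delta\sum_{e'}y_e(e')^2-\delta^{-1}\sum_v(\Gamma y_e)(v)^2\Big)\,\omega(de)>F(u),$$

which contradicts maximality.

*Step 3.* Every Borel set $T\subset S$, with vertex set $V(T)$, satisfies

$$\omega(T)\le\lambda(V(T)).\tag{7}$$

Indeed, for the counting measures, $\Gamma:\ell^2(T)\to\ell^2(V(T))$ is bounded, and it is bounded below by (6). Put $\Lambda:=(\Gamma^*\Gamma)^{-1}\Gamma^*$. Its matrix entries are bounded, and they are Borel by the Neumann series. Since $\Lambda\Gamma$ is the identity and $\Gamma\Lambda$ is an orthogonal projection,

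$$\sum_{v\in e}\Lambda(e,v)=1,\qquad\sum_{e\in T,\ e\ni v}\Lambda(e,v)\le1.$$

Mass transport, applied to positive and negative parts, yields (7). Hence

$$\int_{V(T)}\deg_T\,d\lambda=\int_T|e|\,d\omega\le k\,\omega(T)\le k\,\lambda(V(T)).\tag{8}$$

*Step 4.* Call $e\in T$ *light in $T$* if the edges of $T$ meeting $e$, including $e$, have total $w$-weight at most $\kappa$. Let a vertex have degree $j\ge1$ and total weight $s\le1$ in $T$, and let $e$ be its heaviest edge. The edges meeting $e$ weigh at most

$$s+(k-1)(1-w(e))\le s+(k-1)(1-s/j).$$

This is at most $k-1$ if $j\le k-1$, and at most $k-1+1/k$ if $j\le k$.

Starting from $S$, run cyclically through the strands. At each step remove the currently light edges of the current strand. This produces disjoint matchings $M'_1,M'_2,\dots$. Since degrees are finite, the remainder $T$ has no light edge.

If $\kappa=k-1+1/k$, all degrees in $T$ exceed $k$. By (8), $T$ is null.

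If $\kappa=k-1$, all degrees in $T$ are at least $k$, so equality holds throughout (8). Outside a null union $T_0$ of components of $T$, all degrees and edge sizes therefore equal $k$.

No component of $T\setminus T_0$ is finite. On a finite one, $\Gamma$ would be a square matrix, invertible by (6). But its range is orthogonal to the vector which is $k-1$ at vertices $(i,s)$ with $i\in I$ and $-1$ at all others.

By the marker lemma ([14], Lemma 6.7), a countable Borel equivalence relation with infinite classes has Borel sets of arbitrarily small measure meeting every class. Take such a set $T_1\subset T\setminus T_0$ for the components of $T\setminus T_0$. Start the removal process afresh from $S\setminus(T_0\cup T_1)$.

The new remainder $T'$ has no light edge. An edge which is light in a set is light in every subset containing it, so no edge of $T'$ was removed in the first run. Thus $T'\subset T\setminus(T_0\cup T_1)$. All degrees in $T'$ are at least $k$, so $T'$ is a union of components of $T\setminus T_0$. As it misses $T_1$, it is empty.

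In both cases finitely many matchings $M'_1,\dots,M'_q$ cover $S$ up to arbitrarily small measure. Let $u^*$ be $w/\kappa$ on their union and $0$ elsewhere. It satisfies (4) for the reversed order, and (3) completes the proof. ∎

**Proof of Proposition 3:** By Lemma 6, finitely many pieces of $\mu$ form a system $\tau$ with $\int\psi\,d\tau\ge\int\psi\,d\mu-\varepsilon$. Its load $u_0$ satisfies $\Gamma u_0\le1$ and $\Phi(u_0)\ge\int\psi\,d\tau$. Lemma 10 gives $\sigma\ll\tau$ with orderable load and $\int\psi\,d\sigma\ge\kappa^{-1}\int\psi\,d\mu-3\varepsilon$. Apply Lemma 9, and note that $\varepsilon$ is arbitrary. ∎

## 4. Rearrangements with Constant Sum

Theorem 5 of [10] characterizes the marginals which admit random variables with constant sum. Weak approximation gives rearrangements whose sum is close to the constant. To make the sum equal to it with high probability, one needs a discontinuous $\varphi$.

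**Corollary 11:** *Let $P_1,\dots,P_n$ be atomless on $\mathbb R$, let $c\in\mathbb R$, and let the two-element members of $\mathfrak J$ form a bipartite graph. The following are equivalent.*

a) *For all $N\in\mathfrak N$ and $\varepsilon>0$, some rearrangement $P$ satisfies $P(N)=0$ and $P\{\sum x_i=c\}>1-\varepsilon$.*

b) *For all $N\in\mathfrak N$ and all bounded Borel $f_i$,*

$$\sum_i\int f_i\,dP_i\le\sup\Big\{\sum_if_i(x_i)\ \Big|\ \sum_ix_i=c,\ x\notin N\Big\}.$$

**Proof:** Assuming a), integrate $\sum f_i\circ\pi_i$ and let $\varepsilon\to0$. Assuming b), the indicator $\varphi$ of $\{\sum x_i\ne c\}$ has $d_{\mathfrak J}(\varphi)=0$. By Theorem 1 b), $r_{\mathfrak J}(\varphi)=0$. ∎

**Example 1:** Let $n\ge3$, and let $v_1,\dots,v_n$ be pairwise linearly independent Euclidean vectors with sum zero, for instance the sides of a triangle. Let $P_i$ be normal with mean zero and variance $|v_i|^2$. For a standard normal vector $G$, the variables $\langle v_i,G\rangle$ have sum zero, and each pair of them has a density. Their law therefore vanishes on all curves, and b) holds with $c=0$. Hence there are random variables with these normal laws, each a one-to-one function of any other, whose sum is exactly zero with probability arbitrarily close to one.
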